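# WHEN NOT TO DENOISE: THE PRICE OF IGNORING DISTRACTORS IN FEDERATED RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distractor is an observed signal that affects neither rewards nor dynamics and does not respond to actions. A single agent loses nothing by ignoring it. We ask whether this remains true when clients with different physics share one policy, and show that it does not. For $m$ Gaussian AR(1) distractors with correlation $\rho$, at most $A$ actions, horizon $H$, and per-step heterogeneity $\varepsilon\in[1/H,1]$, the worst-case return lost by the best distractor-free policy is, up to universal constants,

$$\min\Big\{1,\ \rho\sqrt{\varepsilon H\,\big(\min\{m,\log_2A\}+\log(1/\varepsilon)\big)}\Big\}.$$

The upper bound holds for any number of clients and arbitrary state spaces. Two tabular clients attain it. The two terms correspond to two uses of the noise: the policy can measure delays with it, and it can store a bit in it by waiting. For an arbitrary distractor process and unrestricted heterogeneity, we determine the worst-case loss exactly. It is the total variation distance from the process to the mixtures of i.i.d. sequences. A distractor is therefore safe to remove in every finite-horizon federation if and only if it is exchangeable.

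## 1 INTRODUCTION

Federated reinforcement learning (FedRL) trains one policy for several environments (Jin et al., 2022). Anonymous (2027) append exogenous noise to each client's observation and train a shared encoder to remove it. They argue that an optimal policy has no use for this noise, because the task depends only on the endogenous state. For one client this is a basic fact about exogenous block MDPs (Efroni et al., 2022). For several clients they prove it for linear policies in a linear–quadratic model (their Theorem 4(d1)).

We study the general case: how much return can a federation lose by denoising *perfectly*?

Three states show that the loss can be large. Two clients, $\kappa=+1$ and $\kappa=-1$, start in different rooms. Each can wait or walk to a common door, where it must choose the sign $\kappa$ to win. A shared memoryless policy that sees only the state wins with probability at most $1/2$. Now append one AR(1) coordinate $\xi_t$. In room $\kappa$, wait until $\kappa\xi_t\ge\beta$. At the door, choose the sign of the current distractor. This policy wins with probability at least $\Phi(\rho\beta/\sqrt{1-\rho^2})$, which tends to one as $\beta\to\infty$ for every $\rho>0$. The agent cannot change the noise, but it can choose when to move, and this turns the noise into a memory.

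The example has unlimited time and very different clients. Our main result determines how much of the effect survives when the horizon is finite and the clients are close.

**Contributions.** (i) We bound the loss from denoising by the information that the distractor reveals about the client, given the state. (ii) For AR(1) distractors, we determine the worst-case loss up to universal constants, jointly in correlation, dimension, action count, heterogeneity, and horizon. (iii) For general distractors, we give an exact formula and characterise the processes that are always safe to remove.

## 2 RELATED WORK

**Exogenous noise.** Filtering is justified in a single MDP by the existence of an optimal endogenous policy (Dietterich et al., 2018; Efroni et al., 2022). Anonymous (2027) introduce the federated model and analyse the cost of *keeping* distractors during learning. We study the cost of *removing* them at the optimum. Leon & Kara (2026) bound the loss from neglecting temporal correlation in noise that drives the dynamics. Our noise never enters the dynamics.

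**Shared and memoryless policies.** A federation is a latent MDP whose hidden variable is the client (Kwon et al., 2021; Ghosh et al., 2021). Under partial observability, time-varying policies can beat stationary ones (Singh et al., 1994), and a clock can account for much of the apparent benefit of recurrence (Reveron-Fonseca, 2026). The closest idea is the correlation device of Bernstein et al. (2009), an autonomous Markov chain designed to improve finite-state controllers. Agents can also use marks in the environment as memory (Peshkin et al., 1999; Martin et al., 2026). These works show that external signals can help. We determine how much a prescribed, uncontrollable signal can help.

**Information contraction.** Nonlinear data-processing inequalities for Gaussian channels were developed by Polyanskiy & Wu (2016) and Calmon et al. (2018). We need a conditional version that is dimension-free for finite action sets. Waiting for an unusually large Gaussian sample is borrowed from distributed correlation estimation (Hadar & Shayevitz, 2019).

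## 3 PROBLEM: THE PRICE OF DENOISING

A federation has finitely many clients $k=1,\dots,K$ with common standard Borel spaces $\mathcal S$ and $\mathcal A$. Client $k$ has an initial law $\mu_k$ and a kernel $P_k(\cdot\mid s,a)$ on $\mathcal S\cup\{\mathrm{win},\mathrm{lose}\}$. The last two states end the episode. The client $\kappa$ is drawn uniformly. The distractor process $(\xi_t)$ is independent of $\kappa$ and of all other sources of randomness.

As in Anonymous (2027), a policy $\pi(\cdot\mid s_t,\xi_t)$ reads only the current observation. It is *blind* if it does not depend on $\xi_t$. Its return is $J(\pi)=\Pr(\mathrm{win})$, and the *price of denoising* is

$$\Delta=\sup_\pi J(\pi)-\sup_{\pi\text{ blind}}J(\pi).$$

The AR(1) distractor has $\xi_0\sim\nu:=\mathcal N(0,I_m)$ and $\xi_t=\rho\xi_{t-1}+\sqrt{1-\rho^2}\,Z_t$, with independent $Z_t\sim\nu$ and $\rho\in[0,1)$.

**Horizon.** Actions are taken at times $t=1,\dots,T$. A federation has *horizon $H$* if $T\le H$ almost surely, for every client, starting state, and choice of actions. It has *discounted horizon $H$* if every transition is terminal with probability at least $1/H$. The second class contains all tasks with rewards in $[0,1]$ and discount $\gamma=1-1/H$: stop with probability $1-\gamma$, and then win with probability equal to the current reward.

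**Heterogeneity.** A federation is *$\varepsilon$-heterogeneous* if the initial law is common and one transition reveals at most $\varepsilon$ nats about the client. That is, $I(k;s')\le\varepsilon$ for every $(s,a)$ and every prior on $k$, where $s'\sim P_k(\cdot\mid s,a)$. This holds if all kernels are within KL divergence $\varepsilon$ of a common kernel. It also holds if their pairwise total variation distances are at most $\varepsilon/\log K$ (Appendix A.1).

## 4 THEORY: WHAT A DISTRACTOR IS WORTH

We summarise the results here. Appendix A gives the full statements and proofs.

**A distractor helps only by revealing the client (Proposition 1).** Pool the trajectories of any policy across clients, and imitate its actions from the state alone. The resulting blind policy loses at most $\sqrt{\mathbb E[T]\,I(k;\xi\mid s)/2}$, where the information is computed on the pooled data. Although the distractor is independent of the client, the policy can make the two dependent given the state. The price is zero for one client. It is also zero whenever the state determines the time step.

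**The price of AR(1) noise (Theorem 2).** Put

$$D=\min\{m,\log_2A\},\qquad R=D+\log(1/\varepsilon).$$

Among $\varepsilon$-heterogeneous federations with at most $A$ actions, the largest price is of order $\min\{1,\rho\sqrt{\varepsilon HR}\}$. This holds for both kinds of horizon.

The two standard comparisons do not give this rate. Replacing the clients by one MDP gives only a constant bound once $\varepsilon H\ge1$. Replacing the distractor by i.i.d. noise gives $O(\rho\sqrt{mH})$ by Pinsker's inequality. At $\varepsilon=1/H$ the true rate is $\rho\sqrt{D+\log H}$, so its dependence on the horizon is exponentially weaker. Coordinates beyond the first $\log_2A$ do not change the rate.

The upper bound is an information balance. Heterogeneity supplies at most $\varepsilon$ nats about the client per step. Of the information held in the distractor, only a fraction of order $\rho^2R$ survives the next step, up to a small additive term.

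**Two uses of the noise (Theorem 2, lower bound).** In the first construction, the policy copies $D$ signs of the distractor into the state. It later compares them with the current distractor to detect a one-step delay. In the second, it waits about $1/\varepsilon$ steps for a value of size $\sqrt{\log(1/\varepsilon)}$, as in the introduction. Each construction yields about $\varepsilon H$ weak votes on the client's identity. Every blind policy has return exactly $1/2$.

**Arbitrary distractors (Theorem 3).** Without a restriction on heterogeneity, the largest price at horizon $H$ is exactly

$$\inf\big\{\mathrm{TV}\big(\mathrm{Law}(\xi_1,\dots,\xi_H),Q\big):\ Q\text{ is a mixture of i.i.d. laws}\big\}.$$

Fresh noise and noise that is frozen for the episode both have price zero. Every non-exchangeable process has positive price in some federation with two clients.

## 5 DISCUSSION

A positive price needs heterogeneous clients, a non-exchangeable distractor, and a hidden time step. When all three are present, a perfect noise filter can be far from optimal. In our constructions, any learner that remains blind has return $1/2$, however much data it receives. The invariance of the noise-free parameters (Anonymous, 2027, Proposition 1(c)) can therefore preserve a poor policy class. Proposition 1 gives a simple remedy: append the time step to the state before denoising.

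**Scope.** The results concern optimal stationary policies and do not say whether PPO finds them. The lower bounds are constructed federations, and we make no claim about the price on MuJoCo. Theorem 2 covers $1/H\le\varepsilon\le1$, and we do not determine the rate for smaller $\varepsilon$. The results refute the informal premise of Anonymous (2027), but contradict none of their theorems. Their main experiment uses i.i.d. noise, for which Theorem 3 confirms that denoising costs nothing.

## A THEORY: STATEMENTS AND PROOFS

**Reading guide.**

- *Standard.* Proposition 1 combines occupancy matching (Derman & Strauch, 1966) with Pinsker's inequality. Lemma 4 is the usual estimate for a majority vote. The minimax step in Theorem 3 follows the comparison of statistical experiments (Le Cam, 1964).
- *Specific to this problem.* The information balance and its contraction estimate (Lemmas 1–3), the two lower-bound constructions, and the reductions in Theorem 3.

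### A.1 Notation and cited results

Logarithms are natural unless marked, and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The standard normal distribution function is $\Phi$. The letter $c$ denotes a positive universal constant that may change between occurrences. Norms of functions are taken with respect to $\nu$. We use three published results.

- **F1** (Guo et al., 2005). Let $\mathbb E|X|^2<\infty$ and $Y_r=\sqrt rX+Z$, with independent $Z\sim\nu$. Then $I(X;Y_\tau)=\frac12\int_0^\tau\mathbb E|X-\mathbb E[X\mid Y_r]|^2\,dr$.
- **F2** (Nelson, 1973). The operator $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$ satisfies $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$.
- **F3** (de Finetti and Ryll-Nardzewski; Kallenberg, 2005, Theorem 1.1). For an infinite sequence in a standard Borel space, the following are equivalent: it is exchangeable; it is a mixture of i.i.d. sequences; $(\xi_{t_1},\dots,\xi_{t_n})$ has the law of $(\xi_1,\dots,\xi_n)$ whenever $t_1<\dots<t_n$.

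**Total variation and heterogeneity.** Fix $(s,a)$ and a prior $(p_k)$, and suppose the kernels are pairwise within total variation $\delta$. Let $Q_k$ be the normalised mixture of the clients other than $k$. Then $P_k$ and $Q_k$ share a component of mass $1-\delta$. Joint convexity gives $\mathrm{KL}(P_k\|p_kP_k+(1-p_k)Q_k)\le\delta\log(1/p_k)$. Averaging over $k$ gives $I(k;s')\le\delta\log K$.

**The pooled law.** Fix a policy $\pi$ and let $N=\mathbb E[T]\le H$. Define the law of $(k,\xi^-,s,\xi,a,s')$ by

$$\mathsf P(\cdot)=\frac1N\sum_{t\ge1}\Pr\big(t\le T,\ (\kappa,\xi_{t-1},s_t,\xi_t,a_t,s_{t+1})\in\cdot\big).$$

Information quantities involving these variables refer to $\mathsf P$. Given the preceding variables, $a\sim\pi(\cdot\mid s,\xi)$ and $s'\sim P_k(\cdot\mid s,a)$. We use $\xi^-$ only for AR(1) noise. In that case $\xi=\rho\xi^-+\sqrt{1-\rho^2}Z$ with $Z\sim\nu$ independent of $(k,\xi^-,s)$, because the event $\{t\le T\}$ is decided before $Z_t$ is drawn.

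### A.2 Distractors help only by revealing the client (Proposition 1)

**Proposition 1.** *Consider any distractor process and either kind of horizon.*

*(a) For every $\pi$, the blind policy $\tilde\pi(\cdot\mid s)=\mathsf P(a\in\cdot\mid s)$ satisfies*
$$J(\pi)-J(\tilde\pi)\le\sqrt{N\,I(k;\xi\mid s)/2}.$$

*(b) Suppose a measurable function $\theta$ satisfies $\theta(s_t)=t$ for all $t\le T$, under every client and policy. Then $\Delta=0$.*

*Proof.* (a) Let $\pi_k(\cdot\mid s)=\mathsf P(a\in\cdot\mid k,s)$, and let $d_k$ be the expected state-visit measure of $\pi$ in client $k$. Let $M_k$ be the substochastic kernel on $\mathcal S$ induced by $\pi_k$ and $P_k$. Counting visits gives $d_k=\mu_k+d_kM_k$. The horizon condition gives $M_k^j\to0$ uniformly, so $d_k=\sum_{j\ge0}\mu_kM_k^j$. Hence $\pi_k$ and $\pi$ have the same state–action visit measure in client $k$, and the same probability of winning.

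Compare the joint law of the client and the episode under $(\pi_k)_k$ with that under $\tilde\pi$. By the chain rule, their divergence is

$$\frac1K\sum_k\int\mathrm{KL}\big(\pi_k(\cdot\mid s)\,\|\,\tilde\pi(\cdot\mid s)\big)\,d_k(ds)=N\,I(k;a\mid s)\le N\,I(k;\xi\mid s).$$

The inequality is data processing. Pinsker's inequality finishes the proof.

(b) Given the distractor path $(x_t)$, the policy $\pi$ acts as the blind policy $\pi(\cdot\mid s,x_{\theta(s)})$. Thus $J(\pi)$ is an average of returns of blind policies. □

### A.3 The price of AR(1) noise (Theorem 2)

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $\rho\in[0,1)$, $m\ge1$, $A\in\{2,3,\dots,\infty\}$, $H\ge12$, and $1/H\le\varepsilon\le1$. Let $\Delta^\star$ be the supremum of $\Delta$ over $\varepsilon$-heterogeneous federations with horizon $H$ and at most $A$ actions, where $A=\infty$ imposes no restriction. With $D=\min\{m,\log_2A\}$ and $R=D+\log(1/\varepsilon)$,*

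$$c\min\{1,\rho\sqrt{\varepsilon HR}\}\ \le\ \Delta^\star\ \le\ \min\{1,8\rho\sqrt{\varepsilon HR}\}.$$

*The lower bound is attained with two clients, finitely many states and actions, and kernels within total variation $\varepsilon$. The same statements hold for discounted horizon $H$.*

#### A.3.1 Lemmas

In Lemmas 1–3, fix a federation as in the theorem and a policy. Write

$$u=I(k;\xi\mid s),\qquad u^-=I(k;\xi^-\mid s).$$

Both are at most $\log K$, and so are finite.

**Lemma 1 (information balance).** $u^-\le u+\varepsilon$.

*Proof.* By the chain rule and the definition of heterogeneity,

$$I(k;s',\xi)\le I(k;s,\xi)+I(k;a\mid s,\xi)+I(k;s'\mid s,\xi,a)\le I(k;s,\xi)+\varepsilon.$$

Apply the following channel to $(s',\xi)$. Keep the pair if $s'$ is not terminal. Otherwise replace it by a fresh draw from $\mu\otimes\nu$, where $\mu$ is the common initial law.

Jointly with $k$, the output has the law of $(s,\xi^-)$. Indeed, the kept part gives the terms $t\ge2$ in the definition of $\mathsf P$. Every episode ends exactly once, so the replaced part has mass $1/N$ and a uniform client. It therefore gives the term $t=1$.

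Data processing now yields $I(k;s,\xi^-)\le I(k;s,\xi)+\varepsilon$. Subtract $I(k;s)$. □

For $r>0$, take $Z\sim\nu$ independent of $(k,\xi^-,s)$ and put

$$Y_r=\sqrt r\,\xi^-+Z,\qquad W_r=\xi^--\frac{\sqrt r}{1+r}Y_r.$$

If $\xi^-$ had law $\nu$, then $W_r$ would be $\mathcal N(0,I_m/(1+r))$ and independent of $Y_r$. The next lemma limits how far a policy can distort this.

**Lemma 2 (directional moments).** *Let $\rho^2\le1/3$. Let $\theta$ be a unit vector that is a function of $(k,s,Y_r)$ and of independent randomness. Then*

$$\mathbb E\exp\big(\langle\theta,W_r\rangle^2/8\big)\le(H/N)\,e^D.$$

*Proof.* Let $w_t=\mathbf 1\{t\le H\}$, or $w_t=(1-1/H)^{t-1}$ in the discounted case. Then $\sum_tw_t=H$. Given the whole distractor path, $\Pr(t\le T)\le w_t$. So the law of $\xi^-$ is at most $(H/N)\nu$, and

$$\mathbb Ee^{|W_r|^2/8}\le(H/N)(4/3)^{m/2}\le(H/N)e^m.$$

It remains to prove the bound with $\log_2A$ in place of $m$, for finite $A$.

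On $\{t\le T\}$, let $h_t=(\kappa,s_1,a_1,\dots,a_{t-1},s_t)$, and let $f_t$ be the density of $\xi_{t-1}$ given $h_t$, relative to $\nu$. Thus $f_1=1$. By reversibility, $\xi_t$ has conditional density $U_\rho f_t$. The next state is independent of $\xi_t$ given $(h_t,a_t)$, so Bayes' rule gives

$$f_{t+1}=\frac{\pi(a_t\mid s_t,\cdot)\,U_\rho f_t}{\Pr(a_t\mid h_t)}.$$

Use this formula to define $f_{t+1}$ also when $T=t$. Then

$$\mathbb E\big[\|f_{t+1}\|_2\mid h_t\big]=\sum_a\|\pi(a\mid s_t,\cdot)U_\rho f_t\|_2\le\sqrt A\,\|U_\rho f_t\|_2\le\sqrt A\,\|f_t\|_{4/3}\le\sqrt{A\|f_t\|_2}.$$

The three inequalities are Cauchy–Schwarz with $\sum_a\pi(a\mid\cdot)^2\le1$, then F2, then Hölder with $\|f_t\|_1=1$.

Put $b_t=\mathbb E[\mathbf 1\{t\le T\}\|f_t\|_2]$. When $w_t>0$, the episode continues with conditional probability at most $w_{t+1}/w_t$ given $(h_t,a_t)$. Cauchy–Schwarz therefore gives $b_{t+1}\le(w_{t+1}/w_t)\sqrt{Aw_tb_t}$. By induction, $b_t\le Aw_t$.

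Finally, consider the $t$-th term of $\mathsf P$ and condition on $h_t$, which fixes $(k,s)$. If $\xi_{t-1}$ is drawn from $\nu$ instead, then $W_r$ is independent of $\theta$, and $\mathbb Ee^{\langle\theta,W_r\rangle^2/4}\le\sqrt2$. By Cauchy–Schwarz, the conditional expectation of $e^{\langle\theta,W_r\rangle^2/8}$ under the true density is at most $2^{1/4}\|f_t\|_2$. Summing over $t$ gives the bound $2^{1/4}AH/N$. Since $A\ge2$, we have $2^{1/4}A\le e^{\log_2A}$. □

**Lemma 3 (contraction).** *Let $\rho^2\le1/3$ and $\tau=\rho^2/(1-\rho^2)$. Then*

$$u\le16\tau\,\big(Ru^-+2\varepsilon H/N\big).$$

*Proof.* We may identify $\xi/\sqrt{1-\rho^2}$ with $Y_\tau$. Then $u=I(\xi^-;Y_\tau\mid s)-I(\xi^-;Y_\tau\mid k,s)$. Apply F1 to both terms. Orthogonality of conditional expectations gives

$$u=\frac12\int_0^\tau\mathbb E\big|\mathbb E[\xi^-\mid k,s,Y_r]-\mathbb E[\xi^-\mid s,Y_r]\big|^2\,dr.\tag{1}$$

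Fix $r$. Let $\alpha$ and $\bar\alpha$ be the laws of $\xi^-$ given $(k,s,Y_r)$ and given $(s,Y_r)$. Put $G=\frac12\int(\sqrt{d\alpha}-\sqrt{d\bar\alpha})^2\in[0,1]$. Since $2G\le\mathrm{KL}(\alpha\|\bar\alpha)$,

$$2\,\mathbb EG\le I(k;\xi^-\mid s,Y_r)=u^--I(k;Y_r\mid s)\le u^-.$$

Let $\theta$ be a unit vector along the difference of the two means, and put $\ell(x)=\langle\theta,x-\sqrt rY_r/(1+r)\rangle$. By Cauchy–Schwarz, the squared difference of the means is

$$\Big(\int\ell\,d(\alpha-\bar\alpha)\Big)^2\le4G\Big(\int\ell^2d\alpha+\int\ell^2d\bar\alpha\Big).\tag{2}$$

We have $\mathbb E[G\int\ell^2d\alpha]=\mathbb E[G\langle\theta,W_r\rangle^2]$. Every $V\ge0$ satisfies $GV\le RG+e^{V-R}$. Take $V=\langle\theta,W_r\rangle^2/8$, and use Lemma 2 and $e^{D-R}=\varepsilon$:

$$\mathbb E\big[G\langle\theta,W_r\rangle^2\big]\le4\big(Ru^-+2\varepsilon H/N\big).\tag{3}$$

For the other term, draw $k'$ from the law of $k$ given $(s,Y_r)$, using fresh randomness. Let $G'$ and $\theta'$ be $G$ and $\theta$ evaluated at $(k',s,Y_r)$. Then $\mathbb E[G\int\ell^2d\bar\alpha]=\mathbb E[G'\langle\theta',W_r\rangle^2]$ and $\mathbb EG'=\mathbb EG$. Lemma 2 applies to $\theta'$, so this term also obeys (3).

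By (2), the integrand in (1) is at most $32(Ru^-+2\varepsilon H/N)$. □

**Lemma 4 (majority).** *Let $n$ be odd. Let signs $X_1,\dots,X_n$ and events $B_1,\dots,B_n$ be adapted to a filtration $(\mathcal F_i)$. Put $X_i'=1$ on $B_i$, and $X_i'=X_i$ otherwise. If $\mathbb E[X_i'\mid\mathcal F_{i-1}]\ge\delta\ge0$ for all $i$, then*

$$\mathbb E\,\mathrm{sign}\Big(\sum_iX_i\Big)\ge0.4\min\{1,\delta\sqrt n\}-2\Pr\Big(\bigcup_iB_i\Big).$$

*Proof.* Replacing $X$ by $X'$ changes the left side by at most the last term. By sequential coupling, $X'$ dominates i.i.d. signs of mean $\delta$. Let $F(t)$ be the expected majority of $n=2j+1$ i.i.d. signs of mean $t$. Then $F(0)=0$ and

$$F'(t)=n\binom{2j}{j}4^{-j}(1-t^2)^j\ge0.$$

Since $\binom{2j}j4^{-j}\ge(2n)^{-1/2}$, we have $F'(t)\ge\sqrt{n/(2e)}\ge0.4\sqrt n$ for $t\le n^{-1/2}$. Integrate. □

#### A.3.2 Proof of the upper bound

Note that $R\ge1$ and $\varepsilon H\ge1$. If $\rho^2R>1/33$, then $8\rho\sqrt{\varepsilon HR}>1$ and the bound is trivial.

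Otherwise $\tau\le33\rho^2/32$ and $16\tau R\le1/2$. Lemmas 1 and 3 give

$$u\le\tfrac12u+16\tau\big(R\varepsilon+2\varepsilon H/N\big).$$

Hence $Nu\le32\tau\varepsilon H(R+2)\le99\rho^2\varepsilon HR$. Proposition 1(a) gives $J(\pi)-J(\tilde\pi)\le8\rho\sqrt{\varepsilon HR}$ for every $\pi$. The argument covers both kinds of horizon. □

#### A.3.3 Proof of the lower bound

Assume $\rho>0$ and label the two clients $\kappa=\pm1$. Put

$$L=\Big\lceil\frac1{12\varepsilon}\Big\rceil,\qquad n_0=\frac H{6L},\qquad p=1-(1-\varepsilon)^L.$$

The assumptions give $n_0\ge\max\{1,\varepsilon H/7\}$ and $p\ge1/13$. Let $\rho_0\le1/24$ be a universal constant, small enough for the two error estimates below.

**The common frame.** A *query* is a chain of $L$ states in which actions have no effect. At each state, with probability $\varepsilon$, the query succeeds and jumps to a state that depends on $\kappa$. Otherwise it continues, and it fails after $L$ attempts. Its success probability is $p$.

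An episode has an odd number $n\le n_0$ of rounds. Round $i$ takes at most $5L$ steps and produces a vote $v_i\in\{\pm1\}$. Every state stores the round number and the sum of the earlier votes. After the last round, let $g=\mathrm{sign}\sum_iv_i$ and run a query. On success, the episode is won exactly when $g=\kappa$. On failure, a fair coin decides. The length is at most $6Ln\le H$, and

$$J=\tfrac12+\tfrac p2\,\mathbb E[\kappa g].\tag{4}$$

In both constructions below, the clients' kernels differ only on a branch of probability $\varepsilon$. They are thus within total variation $\varepsilon$, and the federation is $\varepsilon$-heterogeneous. Under a blind policy, the law of $v_i$ given the stored sum will not depend on $\kappa$. Then $g$ is independent of $\kappa$ and $J=1/2$.

It therefore suffices to bound $\mathbb E[\kappa g]$ from below for one policy. We use Lemma 4 with $X_i=\kappa v_i$. The σ-field $\mathcal F_i$ contains $\kappa$, the first $i$ votes, and everything observed up to the last action of round $i$.

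**Construction 1: measuring a delay.** Fix an integer $1\le d\le D$. A round has $L$ report states, in which the action is read as a vector $y\in\{\pm1\}^d$.

- With probability $1-\varepsilon$, the report is discarded and the next report state follows. If all $L$ reports are discarded, the vote is a fair coin.
- With probability $\varepsilon$, the report is accepted and the environment draws a fair sign $\eta$. If $\kappa\eta=1$, the next state is a voting state labelled $(y,\eta)$. If $\kappa\eta=-1$, that same state is reached after one idle step, in which the action has no effect.
- In the voting state, the action is read as the vote.

Under a blind policy, the label $(y,\eta)$ has the same law in both clients, as required.

Our policies compute a sign $q$ from $y$ and the current distractor, and vote $\eta q$. Suppose the report is accepted at time $t$, and let $q_j$ be the sign that would be computed at time $t+j$. Since $\kappa\eta$ is a fresh fair sign, conditionally on everything up to the report,

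$$\mathbb E[\kappa v_i]=\tfrac12\big(\mathbb Eq_1-\mathbb Eq_2\big).\tag{5}$$

Actions do not affect timing, so the acceptance times are independent of the distractor.

*Case $\rho>\rho_0$.* Take $n=d=1$ and $\omega^2=1/(1-\rho)$, and let $x$ be the first coordinate of the current distractor. Report a sign with mean $\sin(\omega x)$. In the voting state, draw $q$ with mean $y\sin(\omega x)$. For standard Gaussians with correlation $r$,

$$\mathbb E[\sin(\omega x)\sin(\omega x')]=e^{-\omega^2}\sinh(\omega^2r).$$

On $[\rho^2,\rho]$, the derivative in $r$ is at least $\frac12\omega^2e^{-\omega^2(1-r)}\ge\omega^2/(2e^2)$. By (5), $\mathbb E[\kappa g]\ge p\rho/(4e^2)\ge c$. This proves the lower bound for $\rho>\rho_0$.

*Case $\rho\le\rho_0$.* Take $d=\min\{\lfloor D\rfloor,\lfloor\rho^{-2}\rfloor\}$, and let $n$ be the largest odd integer at most $\min\{n_0,1/(\rho^2d)\}$. Then

$$c\min\{1,\rho^2\varepsilon HD\}\le\rho^2nd\le1.$$

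Let $x_t$ be the first $d$ distractor coordinates. Report their signs, and let $q$ be the sign of the inner product of $y$ with the current $x$. Put $z=\|x_t\|_1/\sqrt d$ at the acceptance time $t$. Given $x_t$,

$$\langle y,x_{t+j}\rangle/\sqrt d\sim\mathcal N(\rho^jz,\,1-\rho^{2j}).$$

With $b=\rho z/\sqrt{1-\rho^2}$, expression (5) equals

$$\Phi(b)-\Phi\big(b\rho/\sqrt{1+\rho^2}\big)\ge\Phi(b)-\Phi(b/2).$$

Let $B_i$ be the event that round $i$ has an accepted report with $\rho z>2$. Outside $B_i$ we have $b\le3$, so the last expression is at least $c\rho z$. Given acceptance and $x_t$, the mean of $X_i'$ is therefore at least

$$c\min\{1,\rho z\}\ge\frac{c\rho}{\sqrt d}\sum_{j=1}^d\min\{1,|x_{t,j}|\},$$

where we used $\rho\sqrt d\le1$. Given $\mathcal F_{i-1}$ and the acceptance time, each $x_{t,j}$ is Gaussian with variance at least $1-\rho^2$. Each summand thus has mean at least $c$. Acceptance has probability $p$, so Lemma 4 applies with $\delta=c\rho\sqrt d$.

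Unconditionally, $x_t$ is standard Gaussian at an acceptance time. Since $z\le|x_t|$ and $\mathbb Ee^{|x_t|^2/4}=2^{d/2}$,

$$\Pr\Big(\bigcup_iB_i\Big)\le n\,2^{d/2}e^{-1/\rho^2}\le\rho^{-2}e^{-1/(2\rho^2)}.$$

The main term in Lemma 4 is at least $c\rho\sqrt{nd}\ge c\rho$. For small $\rho_0$, the error term is at most half of it. Hence

$$\mathbb E[\kappa g]\ge c\min\{1,\rho\sqrt{\varepsilon HD}\}.\tag{6}$$

**Construction 2: storing a bit by waiting.** Let $\rho\le\rho_0$. Define $\beta$ by $\Pr(|Z|\ge2(\beta+1))=1/L$, for a scalar standard Gaussian $Z$. If $\beta<24$, then $L$ and $\log(1/\varepsilon)$ are bounded by universal constants, and (6) already proves the claim. So assume $\beta\ge24$. Then $L\ge2$, and the Gaussian tail estimate gives $\beta\ge c\sqrt{\log(12L)}\ge c\sqrt{\log(1/\varepsilon)}$.

A round starts with a query. On failure, the vote is a fair coin. On success, the agent enters a room with states $(\kappa,j)$, for $j=0,\dots,2L$. It may advance to $j+1$ or leave, and it must leave at $j=2L$. Leaving leads to a voting state that records neither $\kappa$ nor $j$. The round takes at most $3L+2\le5L$ steps and needs two actions. Both clients reach the same voting state with probability $p$, so blind votes do not depend on $\kappa$.

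Let $x$ be the first distractor coordinate. Our policy leaves as soon as $\kappa x\ge\beta$, and it votes the sign of the current $x$. Let $y_j$ be the value of $\kappa x$ at $j$ steps after entering the room. If the agent leaves at value $y$, the conditional mean of $\kappa v_i$ is

$$\psi(y)=2\Phi\big(\rho y/\sqrt{1-\rho^2}\big)-1.$$

This function is increasing, with $|\psi(y)|\le\rho|y|$ and $\psi(\beta)\ge\frac23\min\{1,\rho\beta\}$.

Let $B_i$ be the event that the room is entered in round $i$ with $|y_0|>\rho^{-L}$. Condition on the history at an entry outside $B_i$. Write $y_j=\rho^jy_0+\zeta_j$. The process $\zeta$ is centred Gaussian, and $|\rho^jy_0|\le1$ for $j\ge L$.

The innovations $(\zeta_j-\rho\zeta_{j-1})/\sqrt{1-\rho^2}$, for $L<j\le2L$, are independent standard Gaussians. With probability at least $1/2$, one has magnitude at least $2(\beta+1)$. This forces $\max_{L\le j\le2L}|\zeta_j|\ge\beta+1$. By symmetry, $\max_{L\le j\le2L}\zeta_j\ge\beta+1$ with probability at least $1/4$.

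On that event, the agent leaves at a value of at least $\beta$. Whenever it leaves at a smaller value, that value is $y_{2L}$, and $\mathbb E|y_{2L}|\le2$. The conditional mean of $\kappa v_i$ is therefore at least

$$\tfrac14\psi(\beta)-2\rho\ge\tfrac1{12}\min\{1,\rho\beta\},$$

using $\beta\ge24$ and $\rho\le1/24$. So Lemma 4 applies with $\delta=\frac p{12}\min\{1,\rho\beta\}$.

Let $n$ be the largest odd integer at most $\min\{n_0,\rho^{-2}\}$. Then $\delta\sqrt n\ge c\min\{1,\rho\beta\sqrt{n_0}\}\ge c\rho$. Chebyshev's inequality and a union bound over at most $6Ln$ time steps give

$$\Pr\Big(\bigcup_iB_i\Big)\le6Ln\rho^{2L}\le6L\rho^{2L-2}\le12\rho^2.$$

For small $\rho_0$, Lemma 4 yields

$$\mathbb E[\kappa g]\ge c\min\big\{1,\rho\sqrt{\varepsilon H\log(1/\varepsilon)}\big\}.\tag{7}$$

The better of (6) and (7), inserted in (4), proves the lower bound for horizon $H$.

**Discounted horizon.** In each construction, the union of the clients' transition graphs is acyclic, and its paths have at most $H$ transitions. Choose an integer height $\lambda$ that increases strictly along transitions, equals $1$ at the start, and equals $H+1$ at the terminal states. With $\gamma=1-1/H$, keep a transition $s\to s'$ with probability $\gamma^{\lambda(s')-\lambda(s)}$, and otherwise redirect it to lose.

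The new federation has discounted horizon $H$. The redirection is the same for both clients, so it does not increase total variation. Every policy's return is multiplied by exactly $\gamma^H\ge1/4$. □

### A.4 Arbitrary distractors (Theorem 3)

Let the distractor take values in a standard Borel space $\mathcal X$. Write $\mathcal M_H(\mathcal X)$ for the set of mixtures $\int q^{\otimes H}\,\Lambda(dq)$, where $\Lambda$ is a law on the probability measures on $\mathcal X$.

**Theorem 3.** *(a) Let $P$ be the law of $(\xi_1,\dots,\xi_H)$. Over all federations with horizon $H$,*

$$\sup\Delta=\inf_{Q\in\mathcal M_H(\mathcal X)}\mathrm{TV}(P,Q).$$

*The supremum is unchanged if states and actions are required to be finite.*

*(b) The following are equivalent for an infinite distractor sequence: it is exchangeable; $\Delta=0$ in every finite-horizon federation; $\Delta=0$ in every finite-horizon federation with two clients.*

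*Proof of (a).* *Upper bound.* Fix $\pi$, and let $F(x_{1:H})\in[0,1]$ be its probability of winning given the distractor path. Then $J(\pi)=\int F\,dP$. For every $q$, the integral $\int F\,dq^{\otimes H}$ is the return of the blind policy $\int\pi(\cdot\mid s,x)\,q(dx)$. So for every $Q\in\mathcal M_H(\mathcal X)$, the integral $\int F\,dQ$ is at most the best blind return. Hence $\Delta\le\mathrm{TV}(P,Q)$.

*Finite alphabets.* Identify $\mathcal X$ with a Borel subset of $\mathcal C=\{0,1\}^{\mathbb N}$. Let $\mathcal A_n=\{0,1\}^n$, and let $P_n$ be the law of the first $n$ digits of each of $\xi_1,\dots,\xi_H$. Let $\delta_n$ be its distance from the compact convex set $\mathcal M_H(\mathcal A_n)$. By the finite-dimensional minimax theorem, some $F:\mathcal A_n^H\to[0,1]$ satisfies

$$\int F\,dP_n-\max_q\int F\,dq^{\otimes H}=\delta_n.\tag{8}$$

We build a federation that applies this test to the actions. The action set is $\mathcal A_n$ and the state set is $\{1,\dots,M\}$, with $M$ large. There is one client for each injection $\iota$ from the action words of length less than $H$ into the state set. Client $\iota$ starts at the image of the empty word. At $\iota(h)$, action $a$ leads to $\iota(ha)$ if $ha$ has length less than $H$. Otherwise the episode ends and is won with probability $F(ha)$. States outside the image of $\iota$ lead to lose.

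The policy that plays the first $n$ digits of the distractor has return $\int F\,dP_n$.

Now let $\pi$ be blind. For any fixed action word, a uniformly random client visits a uniformly random sequence $\sigma_1,\dots,\sigma_H$ of distinct states. Therefore

$$J(\pi)=\mathbb E_\sigma\sum_{a_{1:H}}F(a_{1:H})\prod_{t=1}^H\pi(a_t\mid\sigma_t).$$

The sum lies in $[0,1]$. Sampling the states with replacement changes its expectation by at most $H^2/(2M)$. The expectation then equals $\int F\,dq^{\otimes H}$, with $q=M^{-1}\sum_s\pi(\cdot\mid s)$. By (8), $\Delta\ge\delta_n-H^2/(2M)$. Thus finite federations give $\sup\Delta\ge\delta:=\sup_n\delta_n$.

*Passing to the limit.* Choose a mixing law $\Lambda_n$ that attains $\delta_n$. Padding words with zeros makes it a law on the compact space of probability measures on $\mathcal C$. A subsequence converges weakly to some $\Lambda$. Put $Q=\int q^{\otimes H}\Lambda(dq)$.

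For a cylinder set $B\subseteq\mathcal C^H$, the map $q\mapsto q^{\otimes H}(B)$ is continuous, so $|P(B)-Q(B)|\le\delta$. Cylinder sets form a generating algebra, so $\mathrm{TV}(P,Q)\le\delta$. Finally, map $\mathcal C\setminus\mathcal X$ to one point of $\mathcal X$ in each coordinate. This fixes $P$, sends $Q$ into $\mathcal M_H(\mathcal X)$, and does not increase their distance. □

*Proof of (b).* An exchangeable sequence is a mixture of i.i.d. sequences by F3. Part (a) then gives $\Delta=0$ in every finite-horizon federation.

Suppose the sequence is not exchangeable. By F3, there are $t_1<\dots<t_n$ such that the laws of $(\xi_1,\dots,\xi_n)$ and $(\xi_{t_1},\dots,\xi_{t_n})$ are at distance $\delta>0$. Consider two clients in which the agent makes $n$ reports in $\mathcal X$, each appended to the state. It then guesses the client, and wins if it is correct. Client 1 takes its reports at times $1,\dots,n$. Client 2 inserts idle states so that its reports occur at $t_1,\dots,t_n$. Actions in idle states have no effect, and the report and guess states record only the earlier reports.

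Under a blind policy, the reports have the same law in both clients, so the return is $1/2$. Reporting the distractor and applying the best test gives return $(1+\delta)/2$. Hence $\Delta>0$. □
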